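\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bS}{\mathbb{S}}

\begin{document}

\title{\textsc{\large A dimension-free market test for arbitrage across maturities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give necessary and sufficient semidefinite conditions for the absence of arbitrage between European options on $n$ assets with $q$ maturities, and we bound the error made by truncating them. Asset prices are mapped to a simplex, using either a bound on their sum or a change of numeraire, and payoffs are assumed continuous on it. For payoffs of unit size, a Lipschitz class that contains normalized basket calls, prices passing the test of degree $d$ are within $O(\log(2q)/\sqrt d)$ of those of a martingale model, whatever the number of assets and options. For normalized basket options the error is also $O((\log d+\log\log (n+2))/\sqrt d)$, whatever the number of maturities. For normalized basket calls, a randomized algorithm finds a model whose calibration error is within $\varepsilon$ of the optimum, in expected time $(n+1)^{O(1/\varepsilon^2)}$ times a polynomial in the input length.
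\end{abstract}

\noindent\textbf{Keywords:} Arbitrage, moment conditions, martingale measures, basket options, semidefinite programming.

\section{Introduction}

A set of option quotes can only be used to calibrate a model if some martingale reproduces it. With one asset, this can be checked by the explicit conditions of Davis and Hobson (2007). With several assets, the exact problem is NP-hard even at a single maturity (Bertsimas and Popescu 2002). One therefore looks for a sequence of convex tests of increasing precision.

The main theorem of d'Aspremont (2005) provides such a sequence in a one period market with bounded payoffs. It expresses the absence of arbitrage as the positive semidefiniteness of a price function on the semigroup of all products of securities. It does not say what a finite number of its conditions guarantees, and the same paper leaves open the problem of finding tractable conditions for several maturities. Our objective is to extend the theorem to any number of maturities, with a truncation error that does not grow with the number of assets or options.

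The one period hierarchy was also studied by d'Aspremont (2003) and Henrion et al.\ (2021), and Neufeld, Papapantoleon and Xiang (2020) developed cutting plane methods. For a fixed polynomial optimization problem with Archimedean constraints, Taveira Blomenhofer et al.\ (2026) show that the worst case error of the moment hierarchy at degree $d$ is of order $(\log d)^4/d^2$. This is faster in $d$ than our bounds, but its constant depends on the problem and it does not address martingale constraints. For several maturities, Strassen (1965) reduces the question to convex order. Wiesel and Zhang (2022) characterize this order by optimal transport, and Gu\'eant (2026) discusses the difficulty of testing it beyond dimension one. Numerical schemes are given by Guo and Ob{\l}\'oj (2019), Eckstein et al.\ (2021) and Engstr\"om, K\"allblad and Karlsson (2024). As Che, Lim and Sun (2026) observe, direct discretization is exponential in both the number of assets and the number of dates.

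We prove three results for European options, under the normalization described in \S\ref{ss:model}.
\begin{itemize}
\item For continuous payoffs, our moment conditions are equivalent to the absence of arbitrage. For payoffs of unit size, degree $O(\log^2(2q)/\varepsilon^2)$ guarantees that a single martingale matches all forwards exactly and all options within $\varepsilon$ (Theorem~\ref{th:main}).
\item For normalized basket options, $\log(2q)$ can be replaced by a doubly logarithmic function of the number of assets, plus $\log(1/\varepsilon)$ (Theorem~\ref{th:basket}).
\item For normalized basket calls, calibration up to a fixed additive error takes randomized polynomial time, jointly in the number of assets, options and maturities (Theorem~\ref{th:algo}).
\end{itemize}
When $q=1$, our rate is the classical one for sampling on the simplex, and the argument is of the kind used by Diaconis and Freedman (1980), de Klerk, Laurent and Parrilo (2006) and Cheng et al.\ (2015). Repeating that argument at each maturity costs a degree proportional to $q$, hence a test of size exponential in $q$. The main point here is to avoid this. Rounding a moment relaxation by conditioning is an idea we take from Barak, Raghavendra and Steurer (2011). The dyadic decomposition of time is that of the Rademacher--Menshov inequality, indexed as in Fenwick (1994).

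The rest of this section sets up the market and its semigroup. Section~2 contains the no arbitrage conditions and the algorithm. Section~3 describes an arbitrage that stays invisible when a few maturities are examined in isolation.

\subsection{Multi-Period Model}\label{ss:model}

Interest rates are zero. There are $n\ge1$ assets with prices $x_t\in\R^n_+$ at dates $t=1,\dots,q$ and known positive prices $x_0$ today. There are $m$ European options, and option $j$ has maturity $t_j$ and quote $p_j$. We set $N=n+1$ and map prices to the simplex $\Delta=\{u\in\R^N_+:\sum_iu_i=1\}$ in one of two ways.

\emph{Bounded assets.} If $\sum_ix_{t,i}\le\beta$, we take $z_t=(x_t/\beta,\,1-\sum_ix_{t,i}/\beta)$ and write the payoff of option $j$ as $s_j(z_{t_j})$. The map is affine, so $x$ is a martingale if and only if $z$ is.

\emph{Unbounded assets.} Let $x_{t,N}=1$ stand for cash, and fix an index $W_t=\sum_{i\le N}\theta_ix_{t,i}$ with $\theta_i>0$ and $W_0=1$. We take $z_{t,i}=\theta_ix_{t,i}/W_t$ and write the payoff as $W_{t_j}s_j(z_{t_j})$. If $x$ is a martingale, then $z$ is a martingale under the measure with density $W_q$, and under that measure the option price is $\E[s_j(z_{t_j})]$. Conversely, a martingale $z$ in $\Delta$ started at $z_0$, with $z_{t,N}>0$, gives a martingale $x_{t,i}=\theta_Nz_{t,i}/(\theta_iz_{t,N})$ with the same prices under the density $z_{q,N}/\theta_N$. Any martingale in $\Delta$ is a limit of such martingales, namely of $(1-\eta)z_t+\eta z_0$ as $\eta\downarrow0$.

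In both cases we assume that the $s_j$ are continuous on all of $\Delta$. A \emph{model} is a martingale $(z_1,\dots,z_q)$ in $\Delta$ with mean $z_0$. The laws of models form a convex, weakly compact set, so the set $\cP$ of their price vectors $c=(\E[s_j(z_{t_j})])_{j\le m}$ is convex and compact. We say that there is \emph{no arbitrage} if $p\in\cP$. For bounded assets this means that a martingale measure matches the quotes. For unbounded assets it means that martingale measures match them with arbitrary precision. By the minimax theorem,
\begin{equation}\label{eq:delta}
\delta(p)\triangleq\min_{c\in\cP}\|c-p\|_\infty=\max_{\|\lambda\|_1\le1}\ \min_{c\in\cP}\ \lambda^T(c-p).
\end{equation}
Thus $\delta(p)$ is both the smallest calibration error and the largest amount by which a portfolio of unit notional is underpriced in every model.

\begin{definition}
Write $\|v\|_A=(v^TAv)^{1/2}$. A payoff $s$ has \emph{unit size} if $|s(u)-s(v)|\le\|u-v\|_A$ on $\Delta$ for some matrix $A\succeq0$ with all $A_{ii}\le1$. A \emph{normalized basket option} is a payoff $\phi(a^Tu)$ with $\|a\|_\infty\le1$ and $\phi$ $1$-Lipschitz. It is a \emph{call} if $\phi(v)=v^+$.
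\end{definition}

Normalized basket options have unit size ($A=aa^T$), and so do all payoffs that are $1$-Lipschitz for the Euclidean norm, such as $\max_iu_i$. The matrix $A$ may differ between options. Any Lipschitz payoff has unit size after division by a constant, and our error bounds are then multiplied by that constant. For instance, with unbounded assets, $(w^Tx-K)^+$ is a normalized call when $|w_i|\le\theta_i$ and $|K|\le\theta_N$. Errors are therefore fractions of today's index value. This is the natural scale for options on the index, on its sectors and on spreads between them, but it says little about an option on a single constituent of small weight.

\subsection{The Payoff Semigroup}

Let $\bS$ be the semigroup of monomials in the variables $z_{t,i}$, for $1\le t\le q$ and $1\le i\le N$, and let $\bS_d$ consist of those of degree at most $d$. A function $f:\bS_d\to\R$ is extended linearly to polynomials, and we read $f(g)$ as a candidate price for the payoff $g$.

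The option quotes must be tied to $f$, and adjoining the options as further generators is not always enough. Take $n=1$ and $s(x)=e^{-x}$. The semigroup generated by $x$ and $s$ is free, and $f(x^as^b)=2^b$ satisfies all the positivity conditions of d'Aspremont (2005), although it gives the price $2$ to a payoff bounded by $1$. The sufficiency part of that theorem thus relies on the positive semicharacters being point evaluations. We tie the options to $f$ through Bernstein polynomials, which works for all continuous payoffs. Remark~\ref{rm:calls} shows that for basket calls one may instead adjoin the calls and puts as generators.

\subsection{Semidefinite Programming}

Each condition below either is linear in the values of $f$ or asks that an $N\times N$ matrix of these values be positive semidefinite. At a given degree, the test is therefore a semidefinite feasibility problem. We count its variables in \S\ref{ss:impl}.

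\section{No Arbitrage Conditions}

We first recall two standard tools, then state and prove the main result.

\subsection{Sampling and Multiplicative Weights}

For $k\ge1$ let $\Delta_k=\{y\in\Delta:ky\in\mathbb Z^N\}$, and define
\[
b_y(u)=\frac{k!}{\prod_i(ky_i)!}\prod_iu_i^{ky_i},\qquad B_ks(u)=\sum_{y\in\Delta_k}s(y)b_y(u).
\]
For $u\in\Delta$, $b_y(u)$ is the probability that $k$ independent draws from $u$ have empirical distribution $y$. The first moments of the multinomial law are
\begin{equation}\label{eq:multi}
\sum_yb_y(u)=1,\qquad\sum_yy\,b_y(u)=u,\qquad\sum_yb_y(u)\|y-u\|_A^2=\frac{\sum_iA_{ii}u_i-u^TAu}{k}.
\end{equation}
These polynomial identities hold on the hyperplane $\sum_iu_i=1$, so in each of them the two sides differ by a polynomial multiple of $1-\sum_iu_i$. They imply that $B_ks\to s$ uniformly on $\Delta$ for continuous $s$, and that $\|B_ks-s\|_\infty\le k^{-1/2}$ if $s$ has unit size. We fix tolerances $\tau_k\to0$ such that $\|B_ks_j-s_j\|_\infty\le\tau_k$ for all $j$. \emph{When all payoffs have unit size we take $\tau_k=k^{-1/2}$.}

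The second tool is the multiplicative weights inequality (see Arora, Hazan and Kale 2012).

\begin{lemma}\label{lm:mw}
Let $0<\eta\le1/2$ and $g_1,\dots,g_L\in[-1,1]^N$. Let $w_l\in\Delta$ have coordinates proportional to $\prod_{l'<l}(1+\eta g_{l',i})$. Then for all $u\in\Delta$,
\[
\sum_lg_l^T(u-w_l)\le\frac{\ln N}{\eta}+\eta\sum_l\|g_l\|_\infty^2 .
\]
\end{lemma}
\begin{proof}
Let $\Phi=\sum_i\prod_l(1+\eta g_{l,i})=N\prod_l(1+\eta g_l^Tw_l)$. Since $v-v^2\le\ln(1+v)\le v$ for $|v|\le1/2$, we have for each $i$
\[
\eta\sum_lg_{l,i}-\eta^2\sum_l\|g_l\|_\infty^2\le\ln\Phi\le\ln N+\eta\sum_lg_l^Tw_l .
\]
Average over $i$ with the weights $u_i$.
\end{proof}

\subsection{Main Result: No Arbitrage Conditions}

\begin{definition}
For $d\ge2$, the quotes $p$ \emph{pass the test of degree $d$} if there is a function $f:\bS_d\to\R$ such that:
\begin{enumerate}
\item[(i)] $f(e)\ge0$ for $e\in\bS_d$, and $\big(f(ez_{t,i}z_{t,i'})\big)_{i,i'\le N}\succeq0$ for $e\in\bS_{d-2}$ and all $t$;
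\item[(ii)] $f(1)=1$, $f(z_{t,i})=z_{0,i}$, and $\sum_if(ez_{t,i})=f(e)$ for $e\in\bS_{d-1}$ and all $t$;
\item[(iii)] $f(ez_{t',i})=f(ez_{t,i})$ whenever $t<t'$ and $e\in\bS_{d-1}$ involves no date after $t$;
\item[(iv)] $|f(B_ks_j(z_{t_j}))-p_j|\le\tau_k$ for $j\le m$ and $1\le k\le d$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:main}
Suppose the payoffs are continuous on $\Delta$, and let $H=1+\lceil\log_2q\rceil$.
\begin{enumerate}
\item[(a)] There is no arbitrage if and only if $p$ passes the test at every degree.
\item[(b)] If the payoffs have unit size and $p$ passes the test of degree $d$, then
\[
\delta(p)\le\frac{6H}{\sqrt d}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If a model matches $p$, then $f(e)=\E[e(z_1,\dots,z_q)]$ satisfies (i)--(iv) at every degree. For the other direction, suppose that $f$ satisfies (i)--(iii) and that $d\ge kH+2$ for some $k\ge1$. We will construct a model $M$, and random vectors $Y_t\in\Delta_k$ on the same space, such that
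\begin{equation}\label{eq:round}
\mathbf P(Y_t=y)=f(b_y(z_t)),\qquad\big(\E\|M_t-Y_t\|_A^2\big)^{1/2}\le\frac{\sqrt H+1}{\sqrt k}
\end{equation}
for every $t$ and every $A\succeq0$ with diagonal at most $1$. Let $Q=2^{H-1}\ge q$. For $q<t\le Q$, we let $z_t$ denote the same variables as $z_q$. Conditions (i)--(iii) remain true with this convention.

\medskip\noindent\emph{Step 1: local distributions.}
Let $T$ be a set of at most $H$ dates. For $y\in\Delta_k^T$ put $b_y=\prod_{t\in T}b_{y_t}(z_t)$, which is a positive multiple of an element of $\bS_{d-2}$. If $g(y,z)$ is a polynomial of degree at most two in $z$ for each $y$, define
\[
P_T(y)=f(b_y),\qquad\pE_T[g]=\sum_{y\in\Delta_k^T}f\big(b_y\,g(y,\cdot)\big).
\]
By (ii), $f$ vanishes on all multiples of $1-\sum_iz_{t,i}$ of degree at most $d$. This gives three properties.
\begin{enumerate}
\item[(P1)] $P_T$ is a probability distribution. If $T'\subset T$ and $g$ depends on $y$ only through $y_{T'}$, then $\pE_T[g]=\pE_{T'}[g]$. In particular, $P_{T'}$ is a marginal of $P_T$. This follows from (i) and the first identity in (\ref{eq:multi}).
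\item[(P2)] If $g$ is affine in a single vector $z_t$, then $f(b_yg^2)\ge0$. Indeed we may multiply the constant term of $g$ by $\sum_iz_{t,i}$ and apply (i). Moreover, if $f(b_y)=0$, then $f(b_yg)=0$ for all $g$ of degree at most two, because by (i) and (ii) the values of $f$ on the monomials involved are nonnegative and sum to zero. Such $y$ can therefore be ignored.
\item[(P3)] For $t\in T$ we have $\pE_T\|y_t-z_t\|_A^2\le1/k$. By (P1) we may take $T=\{t\}$. The claim then follows from (\ref{eq:multi}), since $f(z_t^TAz_t)\ge0$ and $\sum_iA_{ii}z_{0,i}\le1$.
\end{enumerate}

\noindent\emph{Step 2: gluing.}
The $P_T$ need not be the marginals of one distribution, but those indexed by a suitable family of sets are. Let $\nu(t)$ be the largest power of two dividing $t$, and define
\[
t^+=t+\nu(t),\qquad C(t)=\{c\ge1:c\le t<c^+\},\qquad C(0)=\emptyset .
\]
The elements of $C(t)$ are $t$ and the nonzero integers obtained from it by setting its last binary digits to zero. For example, $C(13)=\{8,12,13\}$ and $13^+=14$. We have $C(Q)=\{Q\}$, and the binary expansion shows that for $1\le t<Q$,
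\begin{equation}\label{eq:binary}
|C(t)|\le H-1,\qquad C(t)=C(t-\nu(t))\cup\{t\},\qquad C(t^+)\subset C(t)\cup\{t^+\}.
\end{equation}
For $t<Q$, call the elements of $C(t-\nu(t))\cup\{t^+\}$ the \emph{parents} of $t$. They are at most $Q$ and have larger $\nu$ than $t$.

Take independent uniform variables $U_1,\dots,U_Q$. Use $U_Q$ to draw $Y_Q$ from $P_{\{Q\}}$. Then, in order of decreasing $\nu(t)$, use $U_t$ to draw $Y_t$ given the values at its parents, from the corresponding conditional distribution of $P_{C(t)\cup\{t^+\}}$.

We claim that for each dyadic interval $(l,r]\subset(0,Q]$, the vector $Y_{C(l)\cup\{r\}}$ has law $P_{C(l)\cup\{r\}}$. This holds for $(0,Q]$. Suppose it holds for an interval $(l,r]$ of length at least two, with midpoint $t$. The parents of $t$ are $C(l)\cup\{r\}$, so
\begin{equation}\label{eq:law}
Y_{C(t)\cup\{t^+\}}\ \text{ has law }\ P_{C(t)\cup\{t^+\}}.
\end{equation}
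This is the claim for $(t,r]$, and it implies the claim for $(l,t]$ by (P1). Every $t<Q$ is such a midpoint, so (\ref{eq:law}) holds for all $t<Q$. The first part of (\ref{eq:round}) follows.

\medskip\noindent\emph{Step 3: the martingale.}
Set $M_t=\E[Y_Q\mid Y_1,\dots,Y_t]$. This is a martingale in $\Delta$, and its mean is $f(z_Q)=z_0$ by (\ref{eq:multi}). We show that $M_t$ depends only on $Y_{C(t)}$.

Fix $t<Q$ and let $G=C(t)\cup\{t+1,\dots,Q\}$. The parents of any $r\in G$ belong to $G$. Indeed, $r^+>t$. If $r\in C(t)$ then $C(r)\subset C(t)$, and if $r>t$ then any $c\in C(r)$ with $c\le t$ satisfies $c\le t<r<c^+$, so that $c\in C(t)$. Hence $Y_G$ is a function of $(U_r)_{r\in G}$.

If $r\notin G$ then $r^+\le t$, so all parents of $r$ are at most $t$. Hence $(Y_r)_{r\notin G}$ is a function of $Y_{C(t)}$ and $(U_r)_{r\notin G}$. It follows that $Y_G$ and $(Y_1,\dots,Y_t)$ are conditionally independent given $Y_{C(t)}$.

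Thus $M_t=m_t(Y_{C(t)})$ for some function $m_t$, and this also holds at $t=Q$ with $m_Q(y)=y_Q$. The tower property now gives
\begin{equation}\label{eq:tower}
m_t(Y_{C(t)})=\E\big[m_{t^+}(Y_{C(t^+)})\mid Y_{C(t)}\big],\qquad t<Q.
\end{equation}
By (\ref{eq:binary}) and (\ref{eq:law}), the right hand side can be computed under $P_{C(t)\cup\{t^+\}}$.

\medskip\noindent\emph{Step 4: the error.}
Let $\epsilon_t=\pE_{C(t)}\|m_t(y)-z_t\|_A^2$. By (P3), $\epsilon_Q\le1/k$. Fix $t<Q$ and write $r=t^+$ and $P=P_{C(t)}$. For $y$ with $P(y)>0$, let $\bar z(y)=f(b_yz_t)/P(y)$. Expanding the square shows that for any vector function $v(y)$,
\[
\pE_{C(t)}\|v(y)-z_t\|_A^2=\sum_yP(y)\|v(y)-\bar z(y)\|_A^2+\pE_{C(t)}\|\bar z(y)-z_t\|_A^2 .
\]
The choice $v(y)=y_t$ and (P3) show that the last term is at most $1/k$. The choice $v=m_t$, with $D(y)=m_t(y)-\bar z(y)$, then gives
\begin{equation}\label{eq:pyth}
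\epsilon_t\le\sum_yP(y)\|D(y)\|_A^2+\frac1k .
\end{equation}
Since $b_y$ involves no date after $t$, condition (iii) gives $f(b_yz_t)=f(b_yz_r)$. Together with (\ref{eq:tower}), this yields
\[
P(y)D(y)=\sum_{y_r\in\Delta_k}f\big(b_y\,b_{y_r}(z_r)\,(m_r-z_r)\big),
\]
where $m_r$ is evaluated at the coordinates of $(y,y_r)$ in $C(r)$. By (P2),
\begin{align*}
0&\le\sum_{y_r}f\big(b_y\,b_{y_r}(z_r)\,\|m_r-z_r-D(y)\|_A^2\big)\\
&=\sum_{y_r}f\big(b_y\,b_{y_r}(z_r)\,\|m_r-z_r\|_A^2\big)-P(y)\|D(y)\|_A^2 .
\end{align*}
Summing over $y$ and using (P1), we get $\sum_yP(y)\|D(y)\|_A^2\le\epsilon_r$. So (\ref{eq:pyth}) becomes $\epsilon_t\le\epsilon_{t^+}+1/k$. Each move from $t$ to $t^+$ at least doubles $\nu$, so $Q$ is reached in at most $H-1$ moves, and $\epsilon_t\le H/k$.

By (P2), $g\mapsto(\pE_{C(t)}\|g\|_A^2)^{1/2}$ is a seminorm on vector functions that are affine in $z_t$. The triangle inequality for $m_t-y_t=(m_t-z_t)-(y_t-z_t)$, together with (P3), proves (\ref{eq:round}).

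\medskip\noindent\emph{Step 5: prices.}
Suppose that (iv) also holds. By (\ref{eq:round}), $\E[s_j(Y_{t_j})]=f(B_ks_j(z_{t_j}))$, which is within $\tau_k$ of $p_j$.

For (a), take $A=I$ and let $k\to\infty$. Uniform continuity gives $\E|s_j(M_{t_j})-s_j(Y_{t_j})|\to0$. Hence $\delta(p)=0$, that is, $p\in\cP$.

For (b), suppose first that $d\ge H+2$ and take $k=\lfloor(d-2)/H\rfloor$, so that $d\le(k+1)H+1\le3kH$. The model $M$ does not depend on $A$, so we may apply (\ref{eq:round}) with the matrix of each option in turn. This gives
\[
\delta(p)\le\frac{\sqrt H+2}{\sqrt k}\le3\sqrt{\frac Hk}\le\frac{6H}{\sqrt d}.
\]
If $d\le H+1$, the claimed bound exceeds $2$, while the constant model has error at most $2$ by (ii) and (iv) with $k=1$.
\end{proof}

\begin{remark}\label{rm:calls}
For normalized calls and $d\ge3$, condition (iv) can be replaced by exact price constraints, as in d'Aspremont (2005). For each option, write $\ell=a_j^Tz_{t_j}$ and adjoin the call $\ell^+$ and the put $\ell^-$ as generators. Require $f$ to respect $\ell^+-\ell^-=\ell$, $\ell^+\ell^-=0$ and $\sum_iz_{t,i}=1$. Require also that $f(\ell^+)=p_j$, and that $f(eg^2)\ge0$ for products $e$ and affine functions $g$ of the generators, all within degree $d$. For $c=a_j^Ty$ we have
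\[
(\ell-c)^2-(\ell^+-c^+)^2=(\ell^--c^-)^2+2c^-\ell^++2c^+\ell^- .
\]
So for $k\le d-2$, the Cauchy--Schwarz inequality and the computation in (P3) give
\[
|p_j-f(B_ks_j)|^2\le\sum_yf\big(b_y(\ell^+-c^+)^2\big)\le\sum_yf\big(b_y(\ell-c)^2\big)\le\frac1k .
\]
These are the only cases of (iv) used in the proof.
\end{remark}

\subsection{Martingales with Given Marginals}

The open problem of d'Aspremont (2005) is phrased in terms of marginal distributions. The same construction applies to them. Let $\mathcal W_2$ denote the quadratic Wasserstein distance for the Euclidean norm.

\begin{corollary}
Let $\mu_1,\dots,\mu_q$ be probability measures on $\Delta$. Suppose that $f$ satisfies (i)--(iii) at degree $d$ and that, for each $t$, it agrees with $\mu_t$ on the monomials of $\bS_d$ involving only $z_t$. Then there is a martingale $M$ in $\Delta$ with $\mathcal W_2(\mathrm{law}(M_t),\mu_t)\le6H/\sqrt d$ for all $t$. A martingale with marginals $\mu_t$ exists if and only if there is such an $f$ for every $d$.
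\end{corollary}
\begin{proof}
If $d\le H+1$, the bound exceeds the diameter of $\Delta$. Otherwise choose $k$ as in Step 5. The vector $Y_t$ is distributed as the empirical distribution of $k$ draws from a point with law $\mu_t$. By (\ref{eq:multi}), its law is within $k^{-1/2}$ of $\mu_t$. Now apply (\ref{eq:round}) with $A=I$. The last statement follows by weak compactness.
\end{proof}

\subsection{Basket Options with Many Maturities}

We now remove the dependence on $q$ for normalized basket options $s_j(u)=\phi_j(a_j^Tu)$. Let $j_1,\dots,j_L$ be options listed by nondecreasing maturity. For $\xi\in\{-1,0,1\}^L$, let $w_l(\xi)$ be the points of Lemma~\ref{lm:mw} for $g_l=\xi_la_{j_l}$. Note that $w_l$ depends only on $\xi_1,\dots,\xi_{l-1}$. Given a model $z$, put
\[
D_l=a_{j_l}^T\big(z_{t_{j_l}}-w_l(\xi)\big).
\]
Suppose that each $\xi_l$ is a function of the path up to date $t_{j_l}$. Applying Lemma~\ref{lm:mw} with $u=z_q$ and using the martingale property, we obtain
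\begin{equation}\label{eq:track}
\E\sum_l\xi_lD_l\le\frac{\ln N}{\eta}+\eta\,\E\sum_l\xi_l^2 .
\end{equation}

We use this to show that an arbitrage is always visible, up to a small loss, on logarithmically many quotes. Updating only after a large error is a device of Hardt and Rothblum (2010), and counting the resulting sequences follows Ben-David, P\'al and Shalev-Shwartz (2009).

\begin{lemma}\label{lm:select}
Suppose all payoffs are normalized basket options. Let $0<\varepsilon\le1$, $\gamma=\varepsilon/10$ and $L=\lceil4\gamma^{-4}\ln(1/\gamma)\ln N\rceil$. There is a nonempty set $J$ of at most $L$ options such that $\max_{j\in J}|c_j-p_j|\ge\delta(p)-\varepsilon$ for all $c\in\cP$.
\end{lemma}
\begin{proof}
Subtracting constants from payoffs and quotes, we may assume that $\phi_j(0)=0$, so $|s_j|\le1$. We first show that for any options $j_1,\dots,j_L$ and independent uniform signs $\sigma_l$,
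\begin{equation}\label{eq:rad}
\E_\sigma\max_{c\in\cP}\sum_l\sigma_lc_{j_l}\le5\gamma L .
\end{equation}
Sort these options by maturity and take $\eta=\gamma/2$. Given a model with prices $c$, define recursively $\xi_l=\mathrm{sign}(D_l)$ if $|D_l|>\gamma$, and $\xi_l=0$ otherwise. Write $|\xi|=\sum_l\xi_l^2$. Since $\sum_l\xi_lD_l\ge\gamma|\xi|$, inequality (\ref{eq:track}) gives
\[
\E|\xi|\le\frac{4\ln N}{\gamma^2},\qquad\E\sum_l|D_l|\le\gamma L+\frac{4\ln N}{\gamma}\le2\gamma L .
\]
Setting $X(\sigma,\xi)=\sum_l\sigma_ls_{j_l}(w_l(\xi))$, we deduce that $\sum_l\sigma_lc_{j_l}\le\E[X(\sigma,\xi)]+2\gamma L$ for each fixed $\sigma$. The quantity
\[
Z(\sigma)=\max_{\xi\in\{-1,0,1\}^L}\big\{3\gamma X(\sigma,\xi)-2\ln(1/\gamma)|\xi|\big\}
\]
does not depend on the model. Using $\cosh v\le e^{v^2/2}$, we have
\[
\E_\sigma e^{Z}\le e^{9\gamma^2L/2}\sum_\xi\gamma^{2|\xi|}=e^{9\gamma^2L/2}(1+2\gamma^2)^L,
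\]
so $\E_\sigma Z\le\frac{13}2\gamma^2L$. In every model,
\[
3\gamma\,\E[X(\sigma,\xi)]\le Z(\sigma)+2\ln(1/\gamma)\,\E|\xi|\le Z(\sigma)+2\gamma^2L .
\]
The left hand side of (\ref{eq:rad}) is therefore at most $(\frac{17}6+2)\gamma L$, which proves (\ref{eq:rad}).

We may assume $\delta(p)>0$, so that a maximizer $\lambda$ in (\ref{eq:delta}) has $\|\lambda\|_1=1$. Draw $j_1,\dots,j_L$ independently with probabilities $|\lambda_j|$. The symmetrization inequality (Shalev-Shwartz and Ben-David 2014, Lemma 26.2) bounds the expected largest gap between true and empirical means by twice the Rademacher average. Here it reads
\[
\E\max_{c\in\cP}\Big\{\lambda^T(c-p)-\frac1L\sum_l\mathrm{sign}(\lambda_{j_l})(c_{j_l}-p_{j_l})\Big\}\le\frac2L\,\E\max_{c\in\cP}\sum_l\sigma_lc_{j_l}\le\varepsilon,
\]
because the signs of $\lambda$ are absorbed by $\sigma$ and $\sum_l\sigma_lp_{j_l}$ has mean zero. For some draw, the maximum on the left is at most $\varepsilon$. Since $\lambda^T(c-p)\ge\delta(p)$ on $\cP$, the options of that draw form a suitable set $J$.
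\end{proof}

\begin{theorem}\label{th:basket}
There is an absolute constant $C_0$ with the following property. If all payoffs are normalized basket options and $p$ passes the test of degree $d$, then, for any number of options and maturities,
\[
\delta(p)\le C_0\,\frac{\ln d+\ln\ln(n+2)}{\sqrt d}.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lm:select} with $\varepsilon=d^{-1/2}$. The options in $J$ have at most $L$ maturities. Restricting $f$ to these dates shows that this smaller market passes the test of degree $d$. Its models extend to all dates by keeping prices constant between its maturities. Theorem~\ref{th:main} then gives
\[
\delta(p)-d^{-1/2}\le6(1+\lceil\log_2L\rceil)/\sqrt d,
\]
and $L=O(d^2\ln d\,\ln N)$.
\end{proof}

\subsection{Implementation}\label{ss:impl}

The proof of Theorem~\ref{th:main} only uses monomials whose dates lie in $\{Q\}$ or in one of the sets $C(t)\cup\{t^+\}$. That theorem therefore holds for the test restricted to these monomials. This is a semidefinite program with at most $2q\binom{NH+d}{d}$ variables, in which the options only contribute the linear inequalities (iv). At fixed accuracy its size is quasi-polynomial in $n$ and $q$.

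For basket calls, inequality (\ref{eq:track}) leads to a separate method that runs in polynomial time at fixed accuracy. The constant in its exponent is large, and we make no claim about its practical speed.

\begin{theorem}\label{th:algo}
Consider normalized basket calls with quotes in $[0,1]$, rational data and any number of maturities, and let $0<\varepsilon\le1$. A randomized algorithm returns a model on a finite tree, together with its prices $c$, such that
\[
\delta(p)\le\|c-p\|_\infty\le\delta(p)+\varepsilon .
\]
The first inequality always holds, and the second holds with probability at least $1/2$. The expected running time is $(n+1)^{O(1/\varepsilon^2)}$ times a fixed polynomial in the input length.
\end{theorem}
\begin{proof}
Add the payoffs $-s_j$ with quotes $-p_j$, and number the resulting $2m$ options by nondecreasing maturity. Then $\|c-p\|_\infty=\max_j(p_j-c_j)$. Set $\eta=1/\lceil16/\varepsilon\rceil$ and $L=\lceil\eta^{-2}\ln N\rceil$.

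\medskip\noindent\emph{Step 1: one portfolio.}
Given a probability vector $\lambda\in\R^{2m}$, we construct a random model whose prices $\hat c$ satisfy
\begin{equation}\label{eq:oracle}
\E[\lambda^T\hat c]\ge\max_{c\in\cP}\lambda^Tc-4\eta .
\end{equation}
Cut $[0,1]$ into consecutive intervals of lengths $\lambda_1,\dots,\lambda_{2m}$. Let $\omega_{lj}$ be the length of the intersection of the $j$th interval with $[(l-1)/L,\,l/L]$. Draw $j_1,\dots,j_L$ independently, with $\mathbf P(j_l=j)=L\omega_{lj}$. If $\omega_{lj}>0$, then $j_{l'}\le j$ for all $l'<l$. In particular, the sampled maturities are nondecreasing, and we define $w_l(\xi)$ as above. Let $\kappa(t)$ be the number of indices $l$ with $t_{j_l}\le t$. If $\omega_{lj}>0$, then $w_l(\xi)$ depends only on the first $\kappa(t_j)$ entries of $\xi$.

Let $\pi$ be a distribution of a pair $(\xi,I)\in\{-1,1\}^L\times\{1,\dots,N\}$ under which $I$ has law $z_0$. It defines a model, in which $\hat z_t$ is the conditional law of $I$ given $\xi_1,\dots,\xi_{\kappa(t)}$. Put
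\[
V(\pi)=\sum_{l,j}\omega_{lj}\,\E_\pi\big[s_j(w_l)-|a_j^T(\hat z_{t_j}-w_l)|\big].
\]
The Lipschitz property gives $V(\pi)\le\lambda^T\hat c$, where $\hat c$ is the price vector of $\hat z$. For a prefix $\zeta$ of $\xi$, let $\pi_\zeta\in\R^N_+$ list the probabilities that $\xi$ starts with $\zeta$ and $I=i$. The expectation in $V(\pi)$ equals
\[
\sum_{\zeta\in\{-1,1\}^{\kappa(t_j)}}\Big((\mathbf 1^T\pi_\zeta)\,s_j(w_l(\zeta))-\big|a_j^T\pi_\zeta-(\mathbf 1^T\pi_\zeta)\,a_j^Tw_l(\zeta)\big|\Big).
\]
So maximizing $V$ is a linear program, of size $2^L$ times a polynomial in $N$, $m$ and $L$. We return the model given by a maximizer.

To bound its value, fix a model $z$ whose prices $c^*$ maximize $\lambda^Tc$. Define recursively $\xi_l=\mathrm{sign}(D_l)$, with $\mathrm{sign}(0)=1$, and, given the path, draw $I$ from $z_q$. Let $\pi^*$ be the law of $(\xi,I)$. The first $\kappa(t)$ signs are known at date $t$, so the model defined by $\pi^*$ is $\hat z_t=\E[z_t\mid\xi_1,\dots,\xi_{\kappa(t)}]$. Jensen's inequality and the Lipschitz property give
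\[
V(\pi^*)\ge\lambda^Tc^*-2\sum_{l,j}\omega_{lj}\,\E|a_j^T(z_{t_j}-w_l)| .
\]
The point $w_l$ depends only on the path and on $j_1,\dots,j_{l-1}$, and $j_l$ is independent of these. The average of the last sum over the draws is therefore $L^{-1}\E\sum_l|D_l|$. By (\ref{eq:track}), this is at most $\ln N/(\eta L)+\eta\le2\eta$, which proves (\ref{eq:oracle}).

\medskip\noindent\emph{Step 2: all portfolios.}
We use the method of Freund and Schapire (1999) for zero-sum games, with $R=\lceil\eta^{-2}\ln(2m)\rceil$ rounds. In round $r$, take $\lambda^r_j$ proportional to $\prod_{r'<r}(1+\eta g^{r'}_j)$, and let $c^r$ be the prices that Step 1 returns for $\lambda^r$. Let $g^r\in[-1,1]^{2m}$ be $p-c^r$ with its entries rounded towards zero to multiples of $\eta$. We output the uniform mixture of the $R$ models, whose prices are $c=R^{-1}\sum_rc^r$. Lemma~\ref{lm:mw}, in dimension $2m$, gives
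\[
\max_j(p_j-c_j)\le\frac1R\sum_r(\lambda^r)^T(p-c^r)+4\eta,
\]
where $2\eta$ is due to rounding. By (\ref{eq:oracle}), each term of the sum has expectation at most $\delta(p)+4\eta$. So the nonnegative variable $\|c-p\|_\infty-\delta(p)$ has mean at most $8\eta\le\varepsilon/2$, and Markov's inequality gives the stated probability.

Finally, $2^L=N^{O(1/\varepsilon^2)}$. Because of the rounding, all coefficients of the $R$ linear programs are rationals whose length is polynomial in the input length and $1/\varepsilon$. These programs can be solved in time polynomial in their size, and the draws can be made by rejection sampling.
\end{proof}

Since the error of the output is known, repeating the algorithm and keeping the best model makes the probability of failure exponentially small.

\section{Example: Calendar Spreads}

The restricted test of \S\ref{ss:impl} never multiplies securities from more than $H$ maturities. We show here that it can nevertheless detect arbitrage in a market where every set of $H$ maturities, taken alone, is free of it.

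Let $r\ge16$ and $N=2^r$. Index the coordinates by $v\in\mathbb F_2^r$, and let $z_0$ be uniform. Choose $\alpha_1,\dots,\alpha_{6r}\in\mathbb F_2^r$ so that any $\lfloor r/8\rfloor$ of them are linearly independent. This can be done greedily, as in the Gilbert--Varshamov bound, since at each step the number of excluded vectors is at most
\[
\sum_{i\le r/8}\binom{6r}{i}\le(48e)^{r/8}<2^r .
\]
Define baskets by $a_{j,v}=(-1)^{\alpha_j\cdot v}$ and take $q=6r+1$. For each $j$, quote the straddle $|a_j^Tz|$ at $0$ for maturity $j$ and at $1$ for maturity $j+1$.

\emph{Any $\lfloor r/8\rfloor$ of these quotes are matched exactly by a model.} Let $J$ be the set of baskets they involve, and let $V$ be uniform on $\mathbb F_2^r$. Let $z_t$ be the conditional law of $V$ given the signs $a_{j,V}$ with $j\in J$ and $j<t$. The signs indexed by $J$ are independent and uniform, so $a_j^Tz_j=0$ and $|a_j^Tz_{j+1}|=1$ for $j\in J$. Each date carries at most two quotes, so any $\lfloor r/16\rfloor$ maturities are free of arbitrage.

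\emph{The whole market has $\delta(p)>1/4$.} We use the entropy bound on the variation of a martingale (see Neyman 2013). A model with error at most $1/4$ would satisfy $\E\|z_{j+1}-z_j\|_1\ge1/2$ for all $j\le6r$. With $\mathrm{Ent}$ denoting Shannon entropy, the martingale property and Pinsker's inequality would give
\[
\E[\mathrm{Ent}(z_j)-\mathrm{Ent}(z_{j+1})]=\E[\mathrm{KL}(z_{j+1}\,\|\,z_j)]\ge\tfrac12\E\|z_{j+1}-z_j\|_1^2\ge\tfrac18 .
\]
Summing over $j$ would yield $3r/4\le r\ln2$, which is false.

By Theorem~\ref{th:main}, these quotes fail the restricted test of degree $576H^2$. Here $H=O(\log r)$, which is less than $r/16$ for large $r$. The test detects the arbitrage because it forces its local distributions to agree where they overlap. The example also shows that the factor $\ln N$ in Lemma~\ref{lm:select} is necessary when $\varepsilon\le1/4$.

\section{Conclusion}

For European options with continuous payoffs on the simplex, moment conditions characterize the absence of arbitrage across any number of maturities. For payoffs of unit size, the degree needed for a given accuracy is independent of the number of assets and options and polylogarithmic in the number of maturities. For normalized basket calls, calibration up to a fixed additive error takes randomized polynomial time. We do not know whether the logarithmic factors in Theorems~\ref{th:main} and~\ref{th:basket} are necessary, and our construction does not cover path dependent payoffs.

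\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arora, S., Hazan, E. and Kale, S. (2012), The multiplicative weights update method: a meta-algorithm and applications, \emph{Theory of Computing} 8, 121--164.
\item Barak, B., Raghavendra, P. and Steurer, D. (2011), Rounding semidefinite programming hierarchies via global correlation, \emph{Proc.\ FOCS}.
\item Ben-David, S., P\'al, D. and Shalev-Shwartz, S. (2009), Agnostic online learning, \emph{Proc.\ COLT}.
\item Bertsimas, D. and Popescu, I. (2002), On the relation between option and stock prices: a convex optimization approach, \emph{Operations Research} 50, 358--374.
\item Che, C., Lim, T. and Sun, Y. (2026), Dual attainment in multi-period multi-asset martingale optimal transport and its computation, arXiv:2602.02996.
\item Cheng, Y., Cheung, H. Y., Dughmi, S., Emamjomeh-Zadeh, E., Han, L. and Teng, S.-H. (2015), Mixture selection, mechanism design, and signaling, \emph{Proc.\ FOCS}.
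\item d'Aspremont, A. (2003), A harmonic analysis solution to the static basket arbitrage problem, arXiv:math/0309048.
\item d'Aspremont, A. (2005), A market test for the positivity of Arrow-Debreu prices, arXiv:cs/0510027.
\item Davis, M. and Hobson, D. (2007), The range of traded option prices, \emph{Mathematical Finance} 17, 1--14.
\item de Klerk, E., Laurent, M. and Parrilo, P. (2006), A PTAS for the minimization of polynomials of fixed degree over the simplex, \emph{Theoretical Computer Science} 361, 210--225.
\item Diaconis, P. and Freedman, D. (1980), Finite exchangeable sequences, \emph{Annals of Probability} 8, 745--764.
\item Eckstein, S., Guo, G., Lim, T. and Ob{\l}\'oj, J. (2021), Robust pricing and hedging of options on multiple assets and its numerics, \emph{SIAM Journal on Financial Mathematics} 12; arXiv:1909.03870.
\item Engstr\"om, L., K\"allblad, S. and Karlsson, J. (2024), Computation of robust option prices via structured multi-marginal martingale optimal transport, arXiv:2406.09959.
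\item Fenwick, P. (1994), A new data structure for cumulative frequency tables, \emph{Software: Practice and Experience} 24, 327--336.
\item Freund, Y. and Schapire, R. (1999), Adaptive game playing using multiplicative weights, \emph{Games and Economic Behavior} 29, 79--103.
\item Gu\'eant, O. (2026), Convex order beyond dimension one: projection tests, counterexamples and Gaussian mixtures, arXiv:2610.07404.
\item Guo, G. and Ob{\l}\'oj, J. (2019), Computational methods for martingale optimal transport problems, \emph{Annals of Applied Probability} 29, 3311--3347.
\item Hardt, M. and Rothblum, G. (2010), A multiplicative weights mechanism for privacy-preserving data analysis, \emph{Proc.\ FOCS}.
\item Henrion, D., Kirschner, F., de Klerk, E., Korda, M., Lasserre, J.-B. and Magron, V. (2021), Revisiting semidefinite programming approaches to options pricing: complexity and computational perspectives, arXiv:2111.07701.
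\item Neufeld, A., Papapantoleon, A. and Xiang, Q. (2020), Model-free bounds for multi-asset options using option-implied information and their exact computation, arXiv:2006.14288.
\item Neyman, A. (2013), The maximal variation of martingales of probabilities and repeated games with incomplete information, \emph{Journal of Theoretical Probability} 26, 557--567.
\item Shalev-Shwartz, S. and Ben-David, S. (2014), \emph{Understanding Machine Learning}, Cambridge University Press.
\item Strassen, V. (1965), The existence of probability measures with given marginals, \emph{Annals of Mathematical Statistics} 36, 423--439.
\item Taveira Blomenhofer, A., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L. F. and Vera, J. (2026), Optimal degree bounds for sum-of-squares representations, arXiv:2610.24638.
\item Wiesel, J. and Zhang, E. (2022), An optimal transport based characterization of convex order, arXiv:2207.01235.
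\end{list}

\end{document}
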